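# The price of under-regularization in trigonometric and kernel ridge regression with unbounded sampling: a sharp sample error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the sample error of regularized least squares can grow as the regularization parameter $\gamma$ decreases, when the outputs are only known to be square-integrable. Let $N$ be the number of data, $C_{\mathscr K}^2$ the supremum of the kernel, and $\tau=C_{\mathscr K}^2/(N\gamma)$. The available dimension-free bounds on the squared error grow at least like $\tau^2$, or carry a factor that diverges with $N$. We prove that the exact worst-case order over bounded kernels is $\tau\log\min\{\tau,N\}$. For trigonometric features, the exponent of $\tau$ cannot be lowered. We also show that oversampling by a factor of order $\log\tau$ restores the parametric rate, and that this factor is necessary in general.

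## I. INTRODUCTION

Ridge regression on finitely many Fourier features is an inexpensive substitute for kernel methods [2], [3]. Scampicchio, Arcari and Zeilinger [1] studied it within statistical learning theory. Their sample error bound has two attractive features: it places no lower limit on the regularization parameter $\gamma$, and it needs only the energy of the regression function and the average noise variance. In exchange, its square grows like $\gamma^{-2}$. This raises the question of how fast the error can really grow under these hypotheses. The question matters when measurements are accurate, because a very small $\gamma$ is then a natural choice.

The relevant scale is $\tau=C_{\mathscr K}^2/(N\gamma)$, and we call the estimator *under-regularized* when $\tau>1$. The integral operator bound of [4] excludes this regime, and that of [5] deteriorates in it as a high power of $\tau$. The best bounds we know that depend on $\tau$ alone come from the leave-one-out analysis of Zhang [6], revisited in [7], and carry a factor of order $(1+\tau)^2$. Matrix concentration [8]–[10] and optimistic rates [11] avoid the square, but introduce logarithms of the sample size or of the dimension. Related lower bounds concern norm-constrained least squares [12], and the divergence of the expected error of unregularized trigonometric least squares is studied in [13].

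Our first contribution replaces the square by $\tau\log\tau$, for every bounded kernel, every sample size and every distribution with square-integrable outputs. The same argument gives the parametric rate as soon as $N$ exceeds the maximal effective dimension by a factor of order $\log(e+\tau)$. Neither statement requires the empirical covariance to be close to its mean in operator norm.

Our second contribution is a matching lower bound, valid simultaneously in $N$, $\gamma$ and the confidence level. We complement it with examples built on trigonometric and Walsh features. For the latter, a single omitted frequency is more harmful, by a logarithmic factor, than any noise of the same energy.

## II. PROBLEM SET-UP

Let $\rho$ be a probability measure on $\mathscr X\times\mathbb R$ with input marginal $\rho_{\mathscr X}$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. We write $\|\cdot\|$ for the norm of $\mathscr L^2_{\rho_{\mathscr X}}$. The data $\{(x_t,y_t)\}_{t=1}^N$ are drawn independently from $\rho$. Our only hypothesis on the outputs is that of [1].

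**Assumption 1.** It holds that $\|f_\rho\|\le B_f$ and $\mathbb E(y-f_\rho(x))^2\le B_\sigma^2$. We set $B^2=B_f^2+B_\sigma^2$. $\square$

Given orthonormal functions $\varphi_1,\dots,\varphi_E$ and weights $\lambda_i>0$, let $\mathscr H$ be the Reproducing Kernel Hilbert Space of
$$\mathscr K(x,x')=\sum_{i=1}^E\lambda_i\varphi_i(x)\varphi_i(x'),\qquad C_{\mathscr K}^2=\sup_x\mathscr K(x,x)<\infty .$$
The value $E=\infty$ is allowed. In the *trigonometric case* of [1], $\rho_{\mathscr X}$ is uniform on an interval of length $X$. The features are then $\sqrt2\sin(2\pi qx/X)$ and $\sqrt2\cos(2\pi qx/X)$, with $q$ in a set $Q$ of $E/2$ positive integers.

For $\gamma>0$, the estimate and its data-free limit are
$$f_z=\arg\min_{f\in\mathscr H}\ \frac1N\sum_{t=1}^N(y_t-f(x_t))^2+\gamma\|f\|_{\mathscr H}^2,$$
$$f_{\mathscr H}=\arg\min_{f\in\mathscr H}\ \mathbb E(y-f(x))^2+\gamma\|f\|_{\mathscr H}^2 .$$
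We denote the value of the second minimum by $J$. Comparison with $f=0$ gives $J\le B^2$.

The sample error $\|f_z-f_{\mathscr H}\|$ will be bounded in terms of
$$\tau=\frac{C_{\mathscr K}^2}{N\gamma},\qquad \ell=\log\big(e+\min\{\tau,N\}\big),\qquad d=\sup_x\sum_{i=1}^E\frac{\lambda_i}{\lambda_i+\gamma}\varphi_i(x)^2 .$$
The maximal effective dimension $d$ always satisfies $d\le N\tau$, and in the trigonometric case also $d\le E$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## III. SAMPLE ERROR

The main result is the following. It is proven in Appendices A–D.

**Theorem 1.** Let Assumption 1 hold.

(a) For all $N\ge1$ and $\gamma>0$,
$$\mathbb E\|f_z-f_{\mathscr H}\|^2\le C\,\tau\ell\,J. \tag{1}$$

(b) If $N\ge C\,d\log(e+\tau)$, then
$$\mathbb E\|f_z-f_{\mathscr H}\|^2\le C\,\frac dN\,J. \tag{2}$$
$\square$

By Markov's inequality, (1) implies that, with confidence at least $1-\delta$,
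$$\|f_z-f_{\mathscr H}\|\le C\,C_{\mathscr K}\sqrt{\frac{(B_f^2+B_\sigma^2)\,\ell}{\gamma N\delta}}. \tag{3}$$

**Remark 1.** When the dimension is huge, a sample may miss some directions of $\mathscr H$ that it was very unlikely to miss. Operator norm bounds pay for the worst such direction. We show instead that the estimator cannot concentrate on them. Whether the sample is deficient near a given point is essentially decided by few observations, and changing $K$ observations alters their residuals by a factor that is only polynomial in $K$ and $\tau$. Deficiencies rarer than a fixed power of $1/\tau$ are therefore harmless.

## IV. LOWER BOUNDS

The next result, proven in Appendix E, shows that (1) and (3) have the exact order in the under-regularized regime.

**Theorem 2.** Let $N$, $\gamma$, $\tau$ and $\delta$ be given, with $\min\{\tau,N\}\ge C$ and $0<\delta\le1/64$. There exist a finite-rank kernel with $C_{\mathscr K}^2=N\gamma\tau$, and a distribution with uniform inputs, no noise and $0\ne f_\rho\in\mathscr H$, such that with probability at least $\delta$
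$$\|f_z-f_{\mathscr H}\|^2\ge c\,\frac{\tau\ell}{\delta}\,\|f_\rho\|^2 .$$
$\square$

The kernel in Theorem 2 is tailored to the purpose. The following Proposition, proven in Appendix F, concerns standard bases with uniform inputs.

**Proposition 1.**

(a) Consider trigonometric features with equal weights on each sine/cosine pair, or Walsh features with arbitrary weights. The part of the error due to noise satisfies
$$\mathbb E\big\|f_z-\mathbb E[f_z\mid x_1,\dots,x_N]\big\|^2\le \tau B_\sigma^2/4 .$$

(b) Let $m$ be a large power of two, and take the first $m-1$ non-constant Walsh functions with $\lambda_i=1$. Let $y\equiv1$ and $N=\lceil m\log m\rceil$, and choose $\gamma$ so that $\tau=m/\log m$. Then $N\ge d\log(e+\tau)$, and yet, with probability at least $1/4$,
$$\|f_z-f_{\mathscr H}\|^2\ge c\,\tau\log\tau .$$

(c) There is a sequence of trigonometric problems with $\lambda_i=1$, $|y|=1$ and $\tau\to\infty$ along which
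$$\mathbb E\|f_z-f_{\mathscr H}\|^2\ge c\,\tau/\log^3\tau .$$
$\square$

By part (b), the oversampling condition in Theorem 1(b) is necessary in general, up to its constant. In that example the target is one omitted basis function, and by part (a) no noise of equal energy can do comparable harm. Part (c) shows that the exponent of $\tau$ in (1) is optimal within the model class of [1].

## V. BIAS-VARIANCE TRADE-OFF

Because (1) is proportional to $J$ rather than to $B^2$, it remains informative for large $\tau$ when the noise is small. The following consequence is proven in Appendix G.

**Proposition 2.** Let Assumption 1 hold with $f_\rho\in\mathscr H$ and $\|f_\rho\|_{\mathscr H}\le R$. If $\tau\ge1$, then
$$\mathbb E\|f_z-f_\rho\|^2\le C\,\ell\left(\frac{C_{\mathscr K}^2R^2}{N}+\tau B_\sigma^2\right).$$
For $B_\sigma=0$ and $\min\{\tau,N\}\ge C$, this bound is attained up to an absolute constant. $\square$

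With exact measurements, taking $\gamma$ smaller than $C_{\mathscr K}^2/N$ by a factor $\tau$ thus multiplies the worst-case error by a factor of order $\log\tau$. The loss saturates at order $\log N$.

## VI. DISCUSSION

### A. Comparison with the bounds in [1], [4] and [5]

The square of the bound in [1, Theorem 1] equals $(NC_{\mathscr K}^2/\min_i\lambda_i)\,\tau^2B^2/\delta$. Since $C_{\mathscr K}^2\ge\sum_i\lambda_i$, this is at least $NE\,\tau^2B^2/\delta$. Under the same hypotheses, (3) replaces $NE\,\tau^2$ by $C\tau\ell$, and it does not involve the smallest weight.

The squared bound in [4, Theorem 5] is linear in $\tau$, but needs bounded outputs and $\tau\le c/\sqrt N$. The bound in [5, Proposition 20] allows unbounded outputs and any $\gamma$, but contains a factor $(N\gamma)^{-2}$ before squaring.

### B. Comparison with leave-one-out and matrix concentration bounds

The analysis in [6] bounds the expected risk of $f_z$ by $(1+C\tau)^2J$. For $\tau\ge1$ this gives a squared sample error of order $\tau^2J$. The same squared factor multiplies the bias in [7]. In the noise-free case of Proposition 2, these results lose a factor $\tau$ where the true loss is $\ell$.

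A matrix concentration argument in the style of [8] gives $C\tau\log(e+N)J$. We include it in Appendix D for completeness and do not regard it as new. Together, the earlier methods yield the order $\tau\min\{\tau,\log N\}$, which is still quadratic in $\tau$ for large samples. Theorems 1 and 2 show that the correct order is $\tau\min\{\log\tau,\log N\}$.

Similarly, the sample size conditions in [9], [10] contain a logarithm of the effective dimension or of $N$. The condition in Theorem 1(b) contains only $\log(e+\tau)$, so at fixed $\tau$ it is linear in $d$.

### C. On the constants

We have not optimized the absolute constants, and those produced by the proof are very large. Theorem 1 identifies the order of the error. For numerical certificates at moderate $\tau$, the explicit bounds in [6], [7] remain preferable.

## VII. CONCLUSIONS

Under a second moment assumption alone, the worst-case squared sample error of under-regularized ridge regression has order $\tau\log\min\{\tau,N\}$. This is exact over bounded kernels, and Walsh features already produce the logarithm. For trigonometric features we have determined the exponent of $\tau$, but not the logarithmic correction, which lies between the bounds of Proposition 1(c) and Theorem 1(a). Closing that gap and obtaining practical constants remain open.

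## APPENDIX

Appendices A–C contain three lemmas, which are combined in Appendix D to prove Theorem 1. Appendices E–G prove the remaining statements.

### A. Notation and perturbation identities

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ for the operator and Frobenius norms. Set $T=\max\{\tau,2\}$, so that absolute constants can be absorbed into powers $T^C$.

Let $\phi(x)$ have components $\sqrt{\lambda_i/(N\gamma)}\,\varphi_i(x)$. Then $|\phi(x)|^2\le\tau\le T$, and $f=w^\top\phi$ satisfies $|w|^2=N\gamma\|f\|_{\mathscr H}^2$. For a training set of any size, the *fit* is the minimizer $w$ of
$$\sum_t(y_t-w^\top\phi(x_t))^2+|w|^2 .$$
The *residual* of any labelled point $(x,y)$ is $y-w^\top\phi(x)$. For $N$ training points, the fit represents $f_z$. Let $w_{\mathscr H}$ represent $f_{\mathscr H}$, and put
$$u=w-w_{\mathscr H},\qquad S=N\,\mathbb E\,\phi\phi^\top,\qquad \hat S=\sum_t\phi(x_t)\phi(x_t)^\top,\qquad A=(I+\hat S)^{-1}.$$
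Thus $u^\top Su=N\|f_z-f_{\mathscr H}\|^2$ and $\sup_x\phi^\top(I+S)^{-1}\phi=d/N$.

Denote the training residuals by $r_t$. Expanding the objective around its minimizer gives
$$\sum_tr_t^2+|w|^2+u^\top(I+\hat S)u=\sum_t(y_t-f_{\mathscr H}(x_t))^2+|w_{\mathscr H}|^2. \tag{4}$$
For $n\ge N$ independent training points, the right-hand side has expectation at most $nJ$.

**Lemma 1.** Fix a training set and $k$ labelled points, called probes, which may belong to it. Let $\Phi$ have the features of the probes as columns, let $r$ be their residual vector, and let $G=\Phi^\top A\Phi$. Add to the training set the probes selected by a diagonal $0/1$ matrix $\Delta$, and mark the new quantities by $+$. Then
$$r=(I+G\Delta)r^+,\qquad \|(I+G\Delta)^{\pm1}\|_{\rm op}\le1+kT .$$
Moreover, for every diagonal $\Pi$, the commutators satisfy
$$[\Pi,G]=(I+G\Delta)[\Pi,G^+](I+\Delta G).$$

*Proof.* Subtracting the normal equations gives $w^+-w=A\Phi\Delta r^+$, and hence $r-r^+=G\Delta r^+$. The resolvent identity gives
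$$G=(I+G\Delta)G^+=G^+(I+\Delta G).$$
Therefore $(I+G\Delta)^{-1}=I-G^+\Delta$, and the norm bounds follow from $0\preceq G^+\preceq G\preceq kTI$. The right-hand side of the commutator identity equals $(I+G\Delta)\Pi G-G\Pi(I+\Delta G)$. This is $[\Pi,G]$, because $\Pi$ commutes with $\Delta$. $\blacksquare$

We now introduce the usual ghost sample. Draw $2N$ independent points from $\rho$, indexed by $(i,\pm)$ for $i=1,\dots,N$, and independent uniform signs $\epsilon_i$. Train on the points $(i,\epsilon_i)$ and hold out the others. The training set has the law of the original data, and the held-out set is an independent copy of it.

Let $\Phi_i$ have the two feature vectors of pair $i$ as columns, and let $\zeta_i$ be the Euclidean norm of the two residuals of that pair. Set
$$\bar S=\tfrac12\sum_i\Phi_i\Phi_i^\top ,$$
which does not depend on the signs.

Suppose that $\epsilon$ and $\epsilon'$ agree outside a set $\mathcal B\ni i$ with $|\mathcal B|\le K$. Both training sets are obtained by adding probes to the training points of the pairs outside $\mathcal B$. Two applications of Lemma 1, with the $2|\mathcal B|$ points as probes, give
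$$\zeta_i(\epsilon)^2\le(3KT)^4\sum_{j\in\mathcal B}\zeta_j(\epsilon')^2. \tag{5}$$

### B. A moment bound

**Lemma 2.** Let $\Theta_i=\operatorname{Tr}\big(\Phi_i^\top A(I+S+\bar S)A\Phi_i\big)$. Then $\mathbb E\,\zeta_i^2(1+\Theta_i^2)\le T^CJ$.

*Proof.* Let $g_{ij}=\|\Phi_i^\top A\Phi_j\|_F\le2T$. We claim that, for distinct $i,j,k$,
$$\mathbb E\,\zeta_i^2\le T^CJ,\qquad \mathbb E\,\zeta_i^2g_{ij}^2\le\frac{T^CJ}N,\qquad \mathbb E\,\zeta_i^2g_{ij}^2g_{ik}^2\le\frac{T^CJ}{N^2}. \tag{6}$$

Consider the third bound. Apply Lemma 1 with the six points of the three pairs as probes, adding the three held-out ones. For $s\in\{i,j,k\}$, let $\Pi_s$ select pair $s$ and set $o_s=\|[\Pi_s,G]\|_F$. For instance, $o_i^2=2(g_{ij}^2+g_{ik}^2)$. Then
$$g_{ij}g_{ik}\le\max_so_s\cdot\min_so_s,\qquad o_s\le(1+6T)^2o_s^+,\qquad \zeta_i\le(1+6T)|r^+| .$$
If $\alpha\ge\beta$ are the two largest among $g^+_{ij},g^+_{ik},g^+_{jk}$, then $\max_so_s^+\le2\alpha$ and $\min_so_s^+\le2\beta$. Hence $\zeta_i^2g_{ij}^2g_{ik}^2$ is at most $T^C$ times a sum of boundedly many terms
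$$(r_a^+)^2\,(G^+_{bb'})^2\,(G^+_{cc'})^2, \tag{7}$$
where $a$ is a probe and $\{b,b'\}\ne\{c,c'\}$ are two-element sets of probes.

Given the signs, the enlarged training set consists of $n=N+3$ independent points and contains all six probes. The matrix $G^+$ is a submatrix of the $n\times n$ hat matrix, which is a symmetric contraction and so has rows of norm at most one.

Let $\nu\le5$ be the number of distinct indices in (7). By exchangeability, the expectation of (7) equals that of its average over all injective relabellings, of which there are at least $cn^\nu$. The two edges form a forest on the $\nu$ indices, with $\nu-2$ components. Root each component, taking $a$ as the root of its own, and sum over all labellings starting from the leaves. Each edge contributes a factor at most one, so the sum is at most $n^{\nu-3}\sum_t(r_t^+)^2$. By (4), the expectation of (7) is at most $CJ/n^2$.

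The first two bounds in (6) follow in the same way. They use one pair and no edge, and two pairs and one edge, respectively.

Expanding the square and using (6) now gives
$$\mathbb E\,\zeta_i^2\Big(\sum_jg_{ij}^2\Big)^2\le T^CJ .$$
In $\Theta_i$, the term with $I$ is at most $2T$, and the term with $\bar S$ equals $\frac12\sum_jg_{ij}^2$. Let $\mathcal G_i$ be generated by the signs, the training set and pair $i$. The other $N-1$ held-out points are independent of $\mathcal G_i$, so the term with $S$ is at most $2T^2+\mathbb E[\sum_{j\ne i}g_{ij}^2\mid\mathcal G_i]$. Since $\zeta_i$ is $\mathcal G_i$-measurable, Jensen's inequality completes the proof. $\blacksquare$

### C. Residuals do not concentrate on rare events

In this Appendix the $2N$ points are fixed, and $\|\cdot\|_q$ denotes the $L^q$ norm over the signs. Set $\partial_jg=\frac12(g|_{\epsilon_j=1}-g|_{\epsilon_j=-1})$. We use three standard facts [14, Chapters 2 and 9]. For a polynomial $g$ of degree at most $k$ in the signs, a set $\mathcal B$ of indices, and $q\ge2$,
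$$\sum_j\|\partial_jg\|_2^2\le k\|g\|_2^2,\qquad \big\|g-\mathbb E[g\mid\epsilon_{\mathcal B}]\big\|_2^2\le\sum_{j\notin\mathcal B}\|\partial_jg\|_2^2,\qquad \|g\|_q\le(q-1)^{k/2}\|g\|_2 .$$
The last one is Bonami's hypercontractive inequality. All three hold for Hilbert-valued $g$, the last by Minkowski's inequality.

Let $p\ge1$ be an integer and $L\ge2^{25}p$. Let $\Psi_i=[\psi_{i,+},\psi_{i,-}]$ not depend on the signs, and suppose that
$$\sum_i\Psi_i\Psi_i^\top\preceq I,\qquad |\psi_{i,\pm}|^2\le1/L. \tag{8}$$
Define
$$H_i=\psi_{i,+}\psi_{i,+}^\top-\psi_{i,-}\psi_{i,-}^\top,\qquad Z=\sum_i\epsilon_iH_i,\qquad F_i=\|Z^p\Psi_i\|_F^2 .$$
By (8), $\|Z\|_{\rm op}\le1$ and $\sum_iH_i^2\preceq(2/L)I$.

**Lemma 3.**

(a) For every fixed vector $v$, $\ \mathbb E_\epsilon|Z^pv|^2\le(8p/L)^p|v|^2$.

(b) It holds that
$$\sum_i\mathbb E_\epsilon\big[\zeta_i^2\,\mathbf 1\{F_i>16^{-p}\}\big]\le81\,T^42^{-p}\sum_i\mathbb E_\epsilon\zeta_i^2 .$$

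Step 1 below approximates a low-degree polynomial by a function of few coordinates, in the spirit of [15]. Step 2 is modelled on the hybrid argument of [16].

*Proof.* (a) Multiplication by $\epsilon_j$ equals $\partial_j+\partial_j^*$. Hence $Z=\mathsf a+\mathsf a^*$, with $\mathsf a=\sum_jH_j\partial_j$. If $g$ has degree at most $k$, then
$$\|\mathsf ag\|_2^2\le\frac2L\sum_j\|\partial_jg\|_2^2\le\frac{2k}L\|g\|_2^2 .$$
Since $\mathsf a^*g$ has degree at most $k+1$, duality gives $\|\mathsf a^*g\|_2^2\le\frac{2(k+1)}L\|g\|_2^2$. Thus $\|Zg\|_2^2\le(8p/L)\|g\|_2^2$ whenever $k<p$. Iterating proves the claim.

(b) *Step 1: $F_i$ depends mainly on few signs.* Let
$$a_{ij}^{(k)}=\|\Psi_i^\top Z^k\Psi_j\|_F,\qquad \pi_{ij}=\sum_{k=0}^{2p-1}\|a_{ij}^{(k)}\|_2^2 .$$
The matrix $\pi$ is symmetric, and by (8) its row sums are at most $4p/L\le1$.

Write $Z_\pm$ for $Z$ evaluated at $\epsilon_j=\pm1$. Telescoping gives
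$$\partial_jF_i=\sum_{k=0}^{2p-1}\operatorname{Tr}\big(\Psi_i^\top Z_+^kH_jZ_-^{2p-1-k}\Psi_i\big).$$
Fixing one sign increases an $L^4$ norm by a factor of at most $2^{1/4}$. Hölder's inequality, hypercontractivity and the Cauchy–Schwarz inequality therefore give
$$\|\partial_jF_i\|_2\le\sqrt2\sum_{k=0}^{2p-1}\|a_{ij}^{(k)}\|_4\,\|a_{ij}^{(2p-1-k)}\|_4\le3^p\pi_{ij}.$$

For an integer $K\geq 1$, let $\mathcal B_i(K)=\{i\}\cup\{j:\pi_{ij}>1/K\}$. This set has at most $K$ elements. By symmetry, each $j$ belongs to at most $K$ of these sets. Moreover,
$$\big\|F_i-\mathbb E[F_i\mid\epsilon_{\mathcal B_i(K)}]\big\|_2^2\le9^p\sum_{j\notin\mathcal B_i(K)}\pi_{ij}^2\le\frac{9^p}K. \tag{9}$$

*Step 2: decoupling.* For each $i$, let $\mathcal A_i$ be an event determined by the signs in $\mathcal B_i(K)$. Obtain $\epsilon'$ by redrawing these signs. Then $\epsilon'$ is uniform and independent of $\mathcal A_i$. Applying (5) and summing over $i$, we get
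$$\sum_i\mathbb E_\epsilon[\zeta_i^2\mathbf 1_{\mathcal A_i}]\le81\,T^4K^5\max_i\mathbb P_\epsilon(\mathcal A_i)\sum_j\mathbb E_\epsilon\zeta_j^2. \tag{10}$$

*Step 3: summing over scales.* For $m\ge0$, set $K_m=2^{49p+4m}$ and $F_i^{(m)}=\mathbb E[F_i\mid\epsilon_{\mathcal B_i(K_m)}]$. These polynomials have degree at most $2p$, and they equal $F_i$ for large $m$. With $F_i^{(-1)}=0$, define
$$\mathcal A_{i,m}=\big\{|F_i^{(m)}-F_i^{(m-1)}|>2^{-4p-m-1}\big\}.$$
These events cover $\{F_i>16^{-p}\}$, and $\mathcal A_{i,m}$ is determined by the signs in $\mathcal B_i(K_m)$. We bound their probabilities by Markov's inequality for the 24th moment.

For $m=0$, hypercontractivity for $Z^p\Psi_i$ and part (a) give
$$\|F_i^{(0)}\|_{24}\le\|F_i\|_{24}\le47^p(8p/L)^p .$$
Hence
$$K_0^5\,\mathbb P_\epsilon(\mathcal A_{i,0})\le2^{245p}(2^{14}p/L)^{24p}\le2^{-19p}.$$

For $m\ge1$, (9) and hypercontractivity give
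$$\|F_i^{(m)}-F_i^{(m-1)}\|_{24}\le23^p\,3^pK_{m-1}^{-1/2}=4\cdot69^pK_m^{-1/2}.$$
Hence
$$K_m^5\,\mathbb P_\epsilon(\mathcal A_{i,m})\le K_m^5\big(2^{14p+m}K_m^{-1/2}\big)^{24}=2^{-7p-4m}.$$
These bounds sum to at most $2^{-p}$. Applying (10) for each $m$ proves (b). $\blacksquare$

### D. Proof of Theorem 1

Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,-3/4]$ and vanishes on $[-1/2,\infty)$. Write $\chi(s)=\int\hat\chi(\omega)e^{\mathrm i\omega s}d\omega$, and set
$$c_\chi=4\int|\omega\hat\chi(\omega)|\,d\omega,\qquad C_0=\max\{2^{25},4c_\chi\}.$$

*Step 1: isolating the deficient directions.* Let $p\ge1$ be an integer and $L=C_0p$. Let $\Lambda\ge1$ satisfy
$$\sup_x\phi(x)^\top(\Lambda I+S)^{-1}\phi(x)\le\frac1{16L}. \tag{11}$$
Define
$$W=(\Lambda I+S/32+\bar S)^{1/2},\qquad \Psi_i=W^{-1}\Phi_i/\sqrt2 .$$
Then (8) holds, and $W(I+Z)W=\Lambda I+S/32+\hat S$.

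Put $v=Wu$, $h=\chi(Z)v$ and $V=\mathbb E|v|^2$. Since $|v|^2\le(\Lambda+2NT)|u|^2$, (4) shows that $V$ is finite. On $[-1,1]$ we have $1\le4(1+s)+\chi(s)^2$, and therefore
$$V\le4\,\mathbb E\,u^\top(\Lambda I+S/32+\hat S)u+\mathbb E|h|^2 .$$
The held-out points are independent of $u$, so $V\ge\mathbb E\,u^\top\bar Su\ge\frac12\mathbb E\,u^\top Su$. Combining the two inequalities, for any number $\mathcal R$,
$$\mathbb E|h|^2\le\frac V2+\mathcal R\quad\Longrightarrow\quad\mathbb E\,u^\top Su\le32\,\mathbb E\,u^\top(\Lambda I+\hat S)u+8\mathcal R. \tag{12}$$

*Step 2: bounding $h$.* We show that the premise of (12) holds with
$$\mathcal R=T^{C_1}2^{-p/2}\Lambda NJ, \tag{13}$$
for an absolute constant $C_1\ge1$. In this step, a superscript $[i]$ means that $\epsilon_i$ has been flipped.

The support of $\chi$ gives $|h|^2\le-2h^\top Zh$. Flipping a sign preserves the law and leaves $\epsilon_i(h-h^{[i]})$ unchanged, so
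$$\mathbb E\,h^\top Zh=\frac12\sum_i\mathbb E\,\epsilon_i(h-h^{[i]})^\top H_i(h+h^{[i]})=\sum_i\mathbb E\,\epsilon_i(h-h^{[i]})^\top H_ih .$$
By the Cauchy–Schwarz inequality and $\sum_i|\Psi_i^\top h|^2\le|h|^2$, it follows that
$$\mathbb E|h|^2\le4\sum_i\mathbb E\big|\Psi_i^\top(h-h^{[i]})\big|^2\le8(D_1+D_2),$$
where
$$D_1=\sum_i\mathbb E\big|\Psi_i^\top(\chi(Z)-\chi(Z^{[i]}))v^{[i]}\big|^2,\qquad D_2=\sum_i\mathbb E\big|\Psi_i^\top\chi(Z)(v-v^{[i]})\big|^2 .$$

In $D_1$ we may replace $v^{[i]}$ by $v$, by flipping $\epsilon_i$ in the $i$-th term. Since $Z-Z^{[i]}=2\epsilon_iH_i$ and $\|\Psi_i\|_{\rm op}^2\le2/L$, Duhamel's formula gives
$$\big|\Psi_i^\top(e^{\mathrm i\omega Z}-e^{\mathrm i\omega Z^{[i]}})v\big|\le\frac{4|\omega|}L\int_0^1|\Psi_i^\top e^{\mathrm i\omega sZ}v|\,ds .$$
By (8), $\sum_i|\Psi_i^\top e^{\mathrm i\omega sZ}v|^2\le|v|^2$. Minkowski's inequality then yields
$$D_1\le(c_\chi/L)^2V\le V/16 .$$

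For $D_2$, subtracting the normal equations gives $u^{[i]}-u=A\Phi_i\eta_i$. Up to signs, the entries of $\eta_i\in\mathbb R^2$ are the residuals of pair $i$ after the flip. By (5) with $K=1$, and since $W^2\preceq\Lambda(I+S+\bar S)$,
$$|v-v^{[i]}|^2\le(3T)^4\Lambda\,\Theta_i\,\zeta_i^2 .$$
Also, $\chi(s)\le\min\{1,|2s|^p\}$, so
$$\|\chi(Z)\Psi_i\|_F^2\le\min\{1,4^pF_i\}\le4^{-p}+\mathbf 1\{F_i>16^{-p}\}.$$
Using the Cauchy–Schwarz inequality, and then Lemmas 3(b) and 2,
$$D_2\le(3T)^4\Lambda\Big(\sum_i\mathbb E\,\zeta_i^2\Theta_i^2\Big)^{1/2}\Big(\sum_i\mathbb E\,\zeta_i^2\big(4^{-p}+\mathbf 1\{F_i>16^{-p}\}\big)^2\Big)^{1/2}\le T^C2^{-p/2}\Lambda NJ .$$
This establishes (13).

*Step 3: proof of (b).* Take $\Lambda=1$ and $p=\lfloor N/(16C_0d)\rfloor$, so that (11) holds. If the constant in the hypothesis is large enough, then $p\ge4C_1\log_2T$. Hence $\mathcal R\le2^{-p/4}NJ\le CdJ$.

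The normal equations give $(I+\hat S)u=\xi$, where
$$\xi=\sum_t(y_t-f_{\mathscr H}(x_t))\phi(x_t)-w_{\mathscr H}.$$
Optimality of $w_{\mathscr H}$ makes $\xi$ a centred sum of independent terms, so $\mathbb E\,\xi^\top(I+S)^{-1}\xi\le dJ$. Let $Y=\mathbb E\,u^\top(I+S)u$. By (12) and the Cauchy–Schwarz inequality,
$$Y\le33\,\mathbb E\,u^\top\xi+CdJ\le33\sqrt{Y\,dJ}+CdJ .$$
Thus $Y\le CdJ$, which gives (2).

*Step 4: proof of (a).* If $\tau$ is below a small absolute constant, then (b) applies because $d\le N\tau$, and it implies (1). We may therefore assume $T\le C\tau$.

Take $\Lambda=16C_0pT$, so that (11) holds. By (4), $\mathbb E\,u^\top(\Lambda I+\hat S)u\le\Lambda NJ$. It thus suffices to find $p\le C\ell$ for which the premise of (12) holds with $\mathcal R\le C\Lambda NJ$.

If $\tau\le N$, take $p=\lceil2C_1\log_2T\rceil$ and use (13).

If $\tau>N$, take $p=\lceil\log_2(2N^2)\rceil$. Given the $2N$ points, $Z$ acts on a fixed subspace of dimension at most $2N$. Lemma 3(a), applied to an orthonormal basis of that subspace, gives
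$$\mathbb P_\epsilon(\|Z\|_{\rm op}>1/2)\le2N(32p/L)^p\le1/N .$$
Outside this event $h=0$. By (4), $|u|^2$ is at most $|w_{\mathscr H}|^2$ plus the sum of $(y-f_{\mathscr H}(x))^2$ over all $2N$ points. This bound does not depend on the signs, and its mean is at most $2NJ$. Hence
$$\mathbb E|h|^2\le2(\Lambda+2NT)J\le6\Lambda NJ .\qquad\blacksquare$$

### E. Proof of Theorem 2

The construction rests on the coupon collector effect. Set
$$m=\big\lfloor\sqrt{\min\{\tau,N\}}\big\rfloor,\qquad \mu=\log m,\qquad b=64\delta\le1 .$$
Choose disjoint intervals $I_0,\dots,I_m$, where $I_0$ has probability $b/N$ and each of the others has probability $\mu/N$. This is possible when $\min\{\tau,N\}$ is large.

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, and define
$$\phi=e_0+\dots+e_m\ \text{ on }I_0,\qquad \phi=\sqrt\tau\,e_j\ \text{ on }I_j\ \ (j\ge1),\qquad \phi=0\ \text{ elsewhere}.$$
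The kernel $\mathscr K(x,x')=N\gamma\,\phi(x)^\top\phi(x')$ has $C_{\mathscr K}^2=N\gamma\tau$, since $m+1\le\tau$. Let $y=f_\rho(x)=e_0^\top\phi(x)$, the indicator of $I_0$. Then $\|f_\rho\|^2=b/N$.

Let $n_j$ count the inputs in $I_j$, and let $k$ count the indices $j\ge1$ with $n_j=0$. Consider the event $\mathcal A=\{n_0\ge1,\ 1\le k\le8\}$. For large $\min\{\tau,N\}$ and any $j\ge2$,
$$\mathbb P(n_1=0)\ge\frac1{2m},\qquad \mathbb P(n_0\ge1\mid n_1=0)\ge\frac b2,$$
$$\mathbb P(n_j=0\mid n_1=0)\le\frac1m,\qquad \mathbb P(n_0\ge1\mid n_1=n_j=0)\le2b .$$
The last two bounds give $\mathbb E[(k-1)\mathbf 1\{n_0\ge1\}\mid n_1=0]\le2b$. By Markov's inequality, $\mathbb P(\mathcal A\mid n_1=0)\ge b/2-b/4$. Therefore
$$\mathbb P(\mathcal A)\ge\frac18\mathbb E[k\mathbf 1_{\mathcal A}]=\frac m8\,\mathbb P(\mathcal A,\ n_1=0)\ge\frac b{64}=\delta .$$

On $\mathcal A$, the fit minimizes
$$n_0\Big(1-\sum_{j\ge0}w_j\Big)^2+\tau\sum_{j\ge1}n_jw_j^2+|w|^2 .$$
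Its normal equations give $w_j=w_0/(1+\tau n_j)$ for $j\ge1$, and
$$\frac1{w_0}=\frac1{n_0}+1+\sum_{j\ge1}\frac1{1+\tau n_j}\le3+k .$$
The empty intervals alone thus contribute
$$\|f_z\|^2\ge\frac{\tau\mu}N\cdot\frac k{(3+k)^2}\ge\frac{\tau\mu}{16N}. \tag{14}$$
Finally, $\|f_{\mathscr H}\|\le\|f_\rho\|\le N^{-1/2}$, which is at most $\|f_z\|/2$ once $\tau\mu\ge64$. The claim follows from $1/N=\|f_\rho\|^2/(64\delta)$ and $\mu\ge c\ell$. $\blacksquare$

### F. Proof of Proposition 1

(a) Let $\sigma^2(x)$ be the conditional variance of $y$. The quantity to be bounded equals
$$\frac1N\sum_t\mathbb E\big[\sigma^2(x_t)\,\phi(x_t)^\top ASA\,\phi(x_t)\big].$$
A shift of the input, which is dyadic in the Walsh case, acts on $\phi$ by an orthogonal map commuting with $S$. Hence the conditional mean of $\phi(x_t)^\top ASA\phi(x_t)$ given $x_t$ is constant. The quantity is therefore at most $B_\sigma^2\,\mathbb E\operatorname{Tr}(SA\hat SA)/N$. We conclude using $A\hat SA\preceq I/4$ and $\operatorname{Tr}S\le N\tau$.

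(b) Here $\mathscr H$ consists of the zero-mean functions that are constant on each of $m$ equal cells, with $\|f\|_{\mathscr H}=\|f\|$ and $C_{\mathscr K}^2=m-1$. Thus $f_{\mathscr H}=0$ and $d\le m$. For large $m$ we have $e+\tau\le m$, so $N\ge d\log(e+\tau)$.

Let $n_j$ be the cell counts, let $g_j$ be the values of $1-f_z$, and set $a=N\gamma/m\le1/\tau$. The vector $g$ minimizes $\sum_j(n_j+a)g_j^2$ subject to $\sum_jg_j=m$. Hence
$$g_j=\frac{m\,(n_j+a)^{-1}}{\sum_i(n_i+a)^{-1}} .$$
The probability that exactly one cell is empty tends to $1/e$ [17]. Moreover,
$$\mathbb E\sum_{j:\,n_j>0}\frac1{n_j}\le2m\,\mathbb E\frac1{n_1+1}\le\frac{2m^2}N\le2\tau ,$$
so this sum is at most $20\tau$ with probability at least $0.9$. For large $m$, both events occur with probability at least $1/4$. On the empty cell we then have $g_j\ge m/21$, and
$$\|f_z\|^2=\frac1m\sum_jg_j^2-1\ge\frac m{441}-1\ge c\,\tau\log\tau .$$

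(c) We use the poor conditioning of square random Vandermonde matrices, studied in [18]. The estimate needed here has a short proof.

Let $n$ be large and even. Take $X=2\pi$, $N=E=n^2$ and $Q=\{1,3,\dots,E-1\}$, and let $y$ be a uniform sign independent of $x$. Then $f_{\mathscr H}=0$ and $\tau=1/\gamma$. If $s_1\le\dots\le s_E$ are the eigenvalues of the empirical Gram matrix of the $\varphi_i$, then
$$\mathbb E\|f_z\|^2=\frac1N\,\mathbb E\sum_j\frac{s_j}{(s_j+\gamma)^2}.$$

The function
$$l(x)=\prod_{t\ge2}\frac{\sin(x-x_t)}{\sin(x_1-x_t)}$$
belongs to $\mathscr H$, equals one at $x_1$, and vanishes at the other inputs. Such a function exists almost surely for every input, so $s_1>0$. Since $l(x)^2\le E\|l\|^2$ for all $x$,
$$s_1\le\frac1{N\|l\|^2}\le l(x_1+\pi/2)^{-2}=\prod_{t\ge2}\tan^2(x_1-x_t).$$
The logarithms of these factors are independent, identically distributed and symmetric, with finite positive variance. The central limit theorem gives $\mathbb P(s_1\le2^{-n})\ge c$.

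As $\sum_{k\ge n}k^{-2}\le2/n$, there is $k\ge n$ such that
$$\mathbb P(2^{-k-1}<s_1\le2^{-k})\ge\frac{cn}{2k^2}.$$
Choose $\gamma=2^{-k}$. On this event $s_1/(s_1+\gamma)^2\ge2\tau/9$, and so
$$\mathbb E\|f_z\|^2\ge\frac{c\,\tau}{9nk^2}\ge\frac{c\,\tau}{9k^3}.$$
Since $k=\log_2\tau\geq n$, letting $n\to\infty$ proves the claim. $\blacksquare$

### G. Proof of Proposition 2

Comparing $f_{\mathscr H}$ with $f_\rho$ in the data-free objective gives
$$\|f_{\mathscr H}-f_\rho\|^2\le\gamma R^2,\qquad J\le B_\sigma^2+\gamma R^2 .$$
The upper bound follows from (1), the triangle inequality and $\gamma\le\tau\gamma=C_{\mathscr K}^2/N$.

For the lower bound, take the example of Appendix E with $\delta=1/64$. There $R^2=\|f_\rho\|_{\mathscr H}^2=1/(N\gamma)$, so that $C_{\mathscr K}^2R^2/N=\tau/N$. By (14), with probability at least $1/64$,
$$\|f_z-f_\rho\|^2\ge\frac{\|f_z\|^2}4\ge c\,\ell\,\frac{C_{\mathscr K}^2R^2}N .\qquad\blacksquare$$
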